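\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=1.05in]{geometry}
\newcommand{\qed}{\hfill\rule{7pt}{7pt}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}

\title{A fourth-root law for equitable sequential unanimity rules\\ in odd electorates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential unanimity rule chooses between two candidates by consulting a list of committees, all of which may overlap, until one is unanimous. Athanasoglou and Bonkoungou showed that, under strict preferences, these are exactly the neutral and strategy-proof rules. We ask how short the list can be if the rule is also equitable, meaning that its symmetries can carry any voter to any other. We prove that $n$ voters require $\exp(\Omega(n^{1/4}))$ committees, and that for every odd $n$ there is an equitable rule with $\exp(O(n^{1/4}\log^2 n))$ committees. For odd $n$ the minimum length is therefore $\exp(n^{1/4+o(1)})$. By comparison, every such rule has at least $2^{\sqrt n-1}$ minimal winning coalitions. Both bounds on length persist when voters may be indifferent and majority rule serves as the default.
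\end{abstract}

\section{Introduction}

A group that must choose between two candidates usually wants its voting rule to be fair to the voters and short enough to write down. This paper measures how far these two aims are compatible when the rule is written as a sequence of committees.

We consider rules that are \emph{neutral}, so that the names of the candidates do not matter, and \emph{strategy-proof}, so that nobody gains by lying. Moulin~\cite{m83} described each such rule by its minimal winning coalitions. Athanasoglou and Bonkoungou~\cite{ab} found a second description. A \emph{sequential unanimity rule} goes through a fixed list of committees and adopts the choice of the first one whose members agree. They proved that the two descriptions yield the same rules, and argued that the sequential one is simpler. Their leading example replaces fifteen coalitions by four committees. That example is a hierarchy, in which full professors are consulted before their junior colleagues. Any list puts somebody first, so it is natural to ask whether a short list must treat voters unequally.

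If equal treatment means anonymity, May's theorem~\cite{m52} leaves only majority rule, and its list is easily seen to be exponentially long. The question becomes substantial under the weaker standard of Bartholdi et al.~\cite{b21}. They call a rule \emph{equitable} if any voter can be moved to the position of any other by a relabeling of the electorate that never changes the outcome. There are many equitable rules, including majority voting among equal-sized districts. They obey a square-root law: every winning coalition has at least $\sqrt n$ members. It follows that Moulin's description of an equitable rule always has at least $2^{\sqrt n-1}$ entries.

\paragraph{Contributions.} We show that the sequential description obeys a fourth-root law. Let $L^*(n)$ be the least number of committees in a sequential unanimity rule on $n$ voters that is equitable. There is an absolute constant $c$ such that, for every odd $n\geq 3$,
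\[
\tfrac1{100}\exp\big(n^{1/4}/20\big)\;\le\;L^*(n)\;\le\;\exp\big(c\,n^{1/4}(\ln n)^2\big).
\]
As in the formal definition in~\cite{ab}, all committees, including the last, may overlap. The upper bound uses this convention, which we discuss in Section~2.

The lower bound (Theorem~\ref{th:lower}) holds for every $n$ and every equitable rule, and does not require the list itself to be symmetric. Hence in a large electorate no list of polynomial length is equitable, whatever its committees and their order.

The upper bound (Theorem~\ref{th:upper}) is attained by a rule that is invariant under rotations of a round table. Its length is smaller, by more than any polynomial, than the number of minimal winning coalitions of \emph{every} neutral, strategy-proof and equitable rule on the same electorate. The advantage of the sequential description thus does not depend on hierarchy. These results are asymptotic. We have not optimized the constants, and we bound the length of the list, not the time needed to compute it.

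\paragraph{A concrete example.} Seat voters $0,1,2,3,4$ at a round table and consult the five pairs of adjacent voters, starting with $\{0,1\}$. Since five is odd, some pair agrees. Although the committees look symmetric, the rule is not invariant under rotation: voters 0 and 1 prevail against the other three, while voters 2 and 3 do not. The reason is that two pairs can be unanimous for opposite candidates, and then their order matters.

We can repair this by first consulting the five arcs of three adjacent voters. Suppose that no arc is unanimous, and that voters 0 and 1 support $a$. Then voters 2 and 4 support $b$, so voter 3 supports $a$, and no adjacent pair is unanimous for $b$. The order of the pairs has become irrelevant, and the rule is equitable. (It is majority rule.) In general, conflicts between copies of a committee must be removed by earlier committees, whose own conflicts must be removed by still earlier ones. Our results estimate the total cost of this regress.

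\paragraph{Related work.} The closest papers are those of Athanasoglou and Bonkoungou~\cite{ab} and Bartholdi et al.~\cite{b21}, which supply the representation and the notion of fairness. Neutral, strategy-proof and equitable rules without ties were studied earlier by Isbell~\cite{i60} and by Loeb and Conway~\cite{lc00}. They exist for all odd $n$, but only for some even $n$. Dhar, Mittal and Thomas~\cite{dmt} settle the existence question for weaker notions based on power indices. Ellis, Kalai and Narayanan~\cite{ekn} study the size of symmetric intersecting families and their relation to difference covers, which also enter our construction.

A sequential unanimity rule is a special decision list in the sense of Rivest~\cite{r87}. We know of no earlier superpolynomial lower bound on $L^*(n)$. The usual route through voter influences, using the theorem of Kahn, Kalai and Linial~\cite{kkl}, gives only a power of $n$. Our proof starts from the standard observation that a random set meets all the large terms of a short list; see Rossman~\cite{r20} for random restrictions of decision lists. The new step is to compare the random set with its image under a symmetry.

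The construction borrows several general devices. Building a list by repeatedly discarding the inputs already decided is Rivest's method~\cite{r87}. Counting sets through short records of an algorithm is in the spirit of Kleitman and Winston~\cite{kw82}. We also use the greedy construction of Sidon sets~\cite{mc44}, and the extraction of an expanding subgraph by maximizing a penalized average degree, as in Koml\'os and Szemer\'edi~\cite{ks94}. We prove what we need from these sources.

\section{Model}

There is a set $N$ of $n$ voters and there are two candidates, $a$ and $b$. Until Section~4 preferences are strict, and we identify a {\bf profile} with the set $X\subseteq N$ of voters who prefer $a$. A {\bf rule} is a map $f:2^N\to\{a,b\}$. A set $X$ is a {\bf winning coalition} if $f(X)=a$.

\begin{Defi}
A rule is {\bf neutral} if exactly one of $X$ and $N\setminus X$ is winning, for each $X\subseteq N$. It is {\bf strategy-proof} if every superset of a winning coalition is winning.
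\end{Defi}

With two candidates, the second condition says precisely that no voter benefits from a false report. Under both conditions, any two winning coalitions intersect.

A {\bf committee} is a non-empty subset of $N$. It is {\bf unanimous} at $X$ if it lies in $X$ or in $N\setminus X$.

\begin{Defi}\label{def:seq}
Let $(S_1,\dots,S_K)$ be a sequence of distinct committees with $|S_K|=1$. Its {\bf sequential unanimity rule} elects, at each profile, the candidate preferred by the first unanimous committee. We call $K$ the {\bf length} of the sequence.
\end{Defi}

This is Definition~6 of~\cite{ab}. A rule is neutral and strategy-proof if and only if some sequence defines it~\cite[Proposition~1 and Corollary~1]{ab}. For such a rule, $L(f)$ denotes the least length of a defining sequence.

The informal discussion preceding that definition in~\cite{ab} also asks that the voter in $S_K$ sit on no earlier committee, and the conversion algorithm of that paper produces sequences with this extra property. Our lower bound holds a fortiori for such sequences. Our construction does not have the extra property, and we do not know whether the upper bound survives if it is imposed.

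\begin{Defi}
A {\bf symmetry} of $f$ is a permutation $\sigma$ of $N$ with $f(\sigma X)=f(X)$ for all $X$. The rule is {\bf equitable} if for all $i,j\in N$ some symmetry maps $i$ to $j$.
\end{Defi}

The symmetries form a group. If $f$ is equitable and $\sigma$ is a uniformly random symmetry, then $\sigma(i)$ is uniform on $N$ for each $i$. Therefore
\begin{equation}\label{eq:avg}
\E\,|S\cap\sigma S|=|S|^2/n\qquad\text{for every }S\subseteq N.
\end{equation}

\paragraph{Connection to winning coalitions.} Given a sequence $(S_1,\dots,S_K)$, put $S_{K+1}=\emptyset$. For $Y\subseteq N$ define
\[
\tau(Y)=\min\{j:\ S_j\cap Y=\emptyset\},\qquad S(Y)=S_{\tau(Y)}.
\]
The next observation also underlies the paths of~\cite[Section~3.2]{ab}.

\begin{lemma}\label{lem:win}
If $j\le\tau(Y)$, then $Y\cup S_j$ is a winning coalition.
\end{lemma}

\noindent{\bf Proof.} At the profile $Y\cup S_j$, each committee before $S_j$ contains a supporter of $a$, so none of them is unanimous for $b$. If $j\le K$, then $S_j$ is unanimous for $a$. If $j=K+1$, then the singleton $S_K$ is. In both cases $a$ is elected. \qed

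\medskip
We record two elementary benchmarks. The first is a direct consequence of the square-root law in~\cite{b21}.

\begin{prop}\label{prop:bench}
(i) A neutral, strategy-proof and equitable rule has at least $2^{\sqrt n-1}$ minimal winning coalitions. (ii) For odd $n$, every sequence defining majority rule has length at least $(4/3)^{\lfloor n/4\rfloor}$.
\end{prop}

\noindent{\bf Proof.} (i) A winning coalition meets each of its images under a symmetry, so by \eqref{eq:avg} it has at least $\sqrt n$ members. It therefore lies in at most $2^{n-\sqrt n}$ of the $2^{n-1}$ winning coalitions.

(ii) Let $Y$ be a uniformly random set of $r=\lfloor n/4\rfloor$ voters. By Lemma~\ref{lem:win}, $|S(Y)|>n/4$. A fixed committee of that size avoids $Y$ with probability at most $(3/4)^r$. Hence $K(3/4)^r\geq1$. \qed

\section{Equitable Sequential Unanimity Rules}

Section 3.1 proves the lower bound. Section 3.2 reduces the upper bound to the problem of finding a single suitable committee, and Section 3.3 solves that problem.

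\subsection{From equitable rules to long sequences}

Suppose that a short sequence defines an equitable rule. Take a sparse random set $Y$ and a random symmetry $\sigma$, and write $S=S(Y)$. With constant probability, Lemma~\ref{lem:win} makes both $\sigma Y\cup S$ and $Y\cup\sigma S$ winning. These coalitions can meet only in $S\cap\sigma S$ or in $Y\cap\sigma Y$. The first set is usually empty, because $S$ is small. The second may be large, but the next lemma shows that we can usually delete it without loss. This leaves two disjoint winning coalitions, which is impossible.

Fix a sequence of length $K$ and set
\[
\ell=\ln(100K),\qquad \delta=\frac1{130\,\ell}<\frac1{500}.
\]
Throughout this subsection, $Y$ contains each voter independently with probability $\delta$.

\begin{lemma}\label{lem:stable}
Let $\pi$ be any permutation of $N$. The probability that $Y$ contains no fixed point of $\pi$ and yet $\tau(Y\setminus\pi Y)\ne\tau(Y)$ is at most $0.11$.
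\end{lemma}

\noindent{\bf Proof.} Let $Q=Y\setminus\pi Y$, so that $x\in Q$ exactly when $x\in Y$ and $\pi^{-1}x\notin Y$. Write $S'_j$ for $S_j$ with the fixed points of $\pi$ removed, and let $w=4\ell/\delta$. Call $Q$ \emph{good} if the set $S'=S'_{\tau(Q)}$ satisfies
\[
|S'|\le w\qquad\text{and}\qquad|S'\cap\pi Q|\le8\ell .
\]

\paragraph{Claim 1.} {\em $Q$ is good with probability at least $0.99$.}

\medskip
\noindent{\bf Proof:} Fix $j\le K$. Suppose first that $|S'_j|>w$. Each of the pairs $\{x,\pi^{-1}x\}$, $x\in S_j'$, meets at most two others, so at least $w/3$ of them are pairwise disjoint. The corresponding events $x\in Q$ are independent and have probability $\delta(1-\delta)$. Thus
\[
\Pr[S_j\cap Q=\emptyset]\le\exp(-\delta(1-\delta)w/3)\le e^{-\ell}.
\]
Suppose next that $|S'_j|\le w$. The binomial variable $\xi=|S'_j\cap\pi Y|$ satisfies $\E e^{\xi}\le e^{(e-1)\delta w}\le e^{7\ell}$, so $\Pr[\xi>8\ell]\le e^{-\ell}$. Since $\pi Q\subseteq\pi Y$, a union bound shows that $Q$ fails to be good with probability at most $Ke^{-\ell}=0.01$. This proves Claim 1.

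\paragraph{Claim 2.} {\em Let $\rho=\delta/(1-\delta)$. Conditional on $Q$, a voter $x\notin Q$ who is not fixed by $\pi$ belongs to $Y$ with probability at most $\rho$ if $x\in\pi Q$, and at most $\rho^2$ otherwise.}

\medskip
\noindent{\bf Proof:} Different cycles of $\pi$ are independent, so consider the cycle through $x$. It has length at least two. If it avoids $Q$, then $Y$ contains all of it or none of it, and the odds of the former are at most $\rho^2$.

Otherwise, cut the cycle into arcs $q,\pi q,\dots,\pi^{t-1}q$, each running from a point $q\in Q$ to just before the next point of $Q$. The conditioning says exactly that $Y$ meets each arc in an initial segment of some length $r\in\{1,\dots,t-1\}$. These lengths are conditionally independent, with probabilities proportional to $\rho^r$. Hence $\Pr[\pi^iq\in Y\mid Q]=\Pr[r>i\mid Q]\le\rho^i$ for $1\le i<t$. The voter $x$ has the form $\pi^iq$, with $i=1$ exactly when $x\in\pi Q$. This proves Claim 2.

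\medskip
Because $Q\subseteq Y$, we have $\tau(Q)\neq\tau(Y)$ only if $Y$ meets $S(Q)$. If $Y$ has no fixed point, it must then meet $S'$. The set $S'$ is determined by $Q$ and disjoint from it. By Claim 2, conditional on any good $Q$, the probability that $Y$ meets $S'$ is at most $8\ell\rho+w\rho^2\le13\ell\delta=0.1$. Claim 1 completes the proof. \qed

\begin{theorem}\label{th:lower}
Every neutral, strategy-proof and equitable rule $f$ on $n$ voters satisfies
\[
L(f)\ \geq\ \tfrac1{100}\exp\big(n^{1/4}/20\big).
\]
\end{theorem}

\noindent{\bf Proof.} Take a sequence of length $K$ defining $f$. Let $\sigma$ be a uniformly random symmetry, independent of $Y$, and write $S=S(Y)$. Consider four events:
\begin{itemize}
\item[(i)] $\tau(Y)\le\tau(\sigma Y)$ and $\tau(Y)\le\tau(\sigma^{-1}Y)$;
\item[(ii)] $Y$ contains no fixed point of $\sigma$;
\item[(iii)] $\tau(\sigma Y\setminus Y)=\tau(\sigma Y)$;
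\item[(iv)] $S\cap\sigma S=\emptyset$.
\end{itemize}
They cannot all occur. By (i), (iii) and Lemma~\ref{lem:win}, the set $(\sigma Y\setminus Y)\cup S$ is winning. By (i) and the same lemma, so is $\sigma^{-1}Y\cup S$, and hence so is its image $Y\cup\sigma S$. But $S$ avoids $Y$, and $\sigma S$ avoids $\sigma Y$. With (iv), this makes $(\sigma Y\setminus Y)\cup S$ and $Y\cup\sigma S$ disjoint.

We now show that (i) has probability at least $1/4$. Condition on the orbit of $Y$ under the symmetry group, and list its members $Y_1,\dots,Y_t$ in non-decreasing order of $\tau$. They have equal size, so they are equally likely. Given $Y=Y_i$, each of $\sigma Y$ and $\sigma^{-1}Y$ is uniform on the orbit, and has a smaller value of $\tau$ with probability at most $(i-1)/t$. So (i) has probability at least
\[
\frac1t\sum_{i=1}^t\max\Big\{0,\,1-\frac{2(i-1)}t\Big\}\ \geq\ \int_0^{1/2}(1-2s)\,ds=\frac14 .
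\]

Next we bound the chance that one of the other events fails. Each voter is fixed by $\sigma$ with probability $1/n$, so (ii) fails with probability at most $\delta<0.002$. For fixed $\sigma$, the set $\sigma Y$ has the same distribution as $Y$, and the two contain the same fixed points. Apply Lemma~\ref{lem:stable} to $\sigma Y$ with $\pi=\sigma^{-1}$. It shows that (ii) holds while (iii) fails with probability at most $0.11$. Finally,
\[
\Pr[\,|S|>\ell/\delta\,]\le K(1-\delta)^{\ell/\delta}\le0.01 .
\]
Since $S$ is independent of $\sigma$, equation \eqref{eq:avg} shows that (iv) fails with probability at most $0.01+(\ell/\delta)^2/n$.

Altogether $1/4\le0.122+(130\ell^2)^2/n$. Thus $130\ell^2\geq\sqrt n/3$, which gives $\ln(100K)=\ell\geq n^{1/4}/20$. \qed

\subsection{From safe committees to equitable rules}

For the rest of Section 3, $n$ is odd and $N=\Z_n$. We write $T+g=\{x+g:x\in T\}$ for the rotation of $T$ by the {\bf shift} $g\in\Z_n$, and $T-T=\{x-y:x,y\in T\}$.

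\subsubsection{General description of Algorithm 1}

Algorithm 1 keeps track of the profiles that are still undecided. It looks for a committee whose rotations cannot disagree at any of these profiles, appends all its rotations to the sequence, and repeats.

\begin{Defi}
A {\bf domain} is a non-empty family $\D$ of profiles that is closed under rotation and complementation. A committee $T$ is {\bf feasible} in $\D$ if $T\subseteq X$ for some $X\in\D$. Its set of {\bf conflicts} is
\[
\Theta(T)=\{g\in\Z_n:\ \text{some $X\in\D$ contains $T$ and is disjoint from $T+g$}\}.
\]
The committee is {\bf safe} in $\D$ if it is feasible and $\Theta(T)=\emptyset$.
\end{Defi}

The failure of earlier committees carries information: agreement within $T$ may force other voters to take the opposite side. We call $(T,B)$ a {\bf state} if $T$ is feasible and every $X\in\D$ containing $T$ is disjoint from $B$. The members of $B$ are {\bf dissenters}. In a state, $T$ and $B$ are disjoint, and enlarging $T$ to another feasible committee yields another state.

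\begin{lemma}\label{lem:state}
Let $(T,B)$ be a state and let $g\in\Theta(T)$. Then (i) $-g\in\Theta(T)$; (ii) $T\cup(B+g)$ is feasible; and (iii) $g\notin(T-T)\cup(B-B)$.
\end{lemma}

\noindent{\bf Proof.} Take $X\in\D$ containing $T$ and disjoint from $T+g$. The profile $X'=(N\setminus X)-g$ belongs to $\D$, contains $T$, and is disjoint from $T-g$. This gives (i). Both $X$ and $X'$ are disjoint from $B$. Hence $X$ contains $T$ and $B+g$, and it avoids $T+g$ and $B$. This gives (ii) and (iii). \qed

\subsubsection{An illustrative example}

Return to the five voters of the introduction, and let $\D$ consist of the profiles with no unanimous arc of three. Then $T=\{0,1\}$ and $B=\{2,4\}$ form a state. We have $T-T=\{0,1,4\}$ and $B-B=\{0,2,3\}$. These sets cover $\Z_5$, so $T$ is safe by Lemma~\ref{lem:state}(iii).

\subsubsection{Algorithm 1 and its properties}

Call a family $\mathcal F$ of committees {\bf universal} if every domain has a safe committee in $\mathcal F$.

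\begin{center}
\fbox{\begin{minipage}{0.96\linewidth}
{\bf Algorithm 1}\qquad {\bf Input}: universal family $\mathcal F$.\qquad {\bf Output}: a sequence.
\smallskip\hrule
\begin{itemize}
\item[1.] Start with the empty sequence and $\D_1=2^N$.
\item[2.] For $i=1,2,\dots$, as long as $\D_i\neq\emptyset$: choose $T_i\in\mathcal F$ safe in $\D_i$, and append its distinct rotations in any order. Let $\D_{i+1}$ consist of the profiles in $\D_i$ at which no rotation of $T_i$ is unanimous.
\item[3.] If the last committee is not a singleton, append $\{0\}$.
\end{itemize}
\end{minipage}}
\end{center}

\begin{prop}\label{prop:alg1}
Algorithm 1 outputs a sequence of length at most $n|\mathcal F|+1$. Its sequential unanimity rule is invariant under all rotations, and hence equitable.
\end{prop}

\noindent{\bf Proof.} Each non-empty $\D_i$ is a domain. No rotation of $T_i$ is feasible in a later domain, so no committee recurs and there are at most $|\mathcal F|$ iterations. If some $T_i$ is a singleton then $\D_{i+1}=\emptyset$, so Step 3 creates no repetition either.

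Every profile $X$ lies in exactly one set $\D_i\setminus\D_{i+1}$, and then its first unanimous committee is a rotation of $T_i$. If $T_i+s$ were unanimous for $a$ and $T_i+t$ for $b$, the profile $X-s\in\D_i$ would exhibit the conflict $t-s$. Thus $a$ is elected at $X$ if and only if $X$ contains some rotation of $T_i$. Both this condition and the index $i$ are unchanged when $X$ is rotated. \qed

\subsection{From domains to safe committees}

It remains to find a small universal family. Algorithm 2 finds a safe committee in any domain after $O(n^{1/4}\log n)$ queries about that domain, each with at most $n+1$ possible answers. Its possible outputs will form the family.

\subsubsection{General description of Algorithm 2}

The algorithm grows a state $(T,B)$. It also keeps a set $Z=-Z$ of {\bf suspect} shifts containing $\Theta(T)$, and it stops when $Z$ is empty. It learns about the domain only through two kinds of queries.

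\begin{itemize}
\item A {\bf scan} submits a list of distinct voters outside $T\cup B$, each with a guess, ``$T$'' or ``$B$''. The voters are treated in order. Voter $y$ joins $T$ if $T\cup\{y\}$ is feasible, and joins $B$ otherwise. The scan stops just after the first voter whose guess is wrong. The answer is the name of that voter, or that there was none.

\item A {\bf shift query} submits a set $W\subseteq\Z_n$. If $W$ meets $\Theta(T)$, the answer is the least $g\in W\cap\Theta(T)$, and $T$ is replaced by $T\cup(B+g)$. Otherwise the answer is ``none''.
\end{itemize}

Both queries preserve the property of being a state, the second by Lemma~\ref{lem:state}(ii). In both cases the answer determines the new state.

One use of scans deserves a name. To {\bf search} a set $F\subseteq N$, return a voter of $F\cap B$ if there is one. Otherwise scan $F\setminus T$ with all guesses equal to ``$T$'', and return the voter whose guess is wrong. If there is no such voter, the search {\bf fails}. A search thus costs at most one query, and it ends either with a dissenter in $F$ or with $F\subseteq T$.

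The fourth root arises as follows. Once $k$ dissenters are known, a single shift query can add $k$ voters to $T$. So $O(k)$ queries can produce $k^2$ members and up to $k^4$ differences, each of which rules out a conflict. The obstacle is that the domain dictates the shifts, and they may yield the same differences again and again. We therefore ask only for shifts in a set $W$ of useful ones, and we arrange that $W$ makes up a constant fraction of $Z$. Even the answer ``none'' then brings substantial progress.

\subsubsection{The role of an odd electorate}

Given a non-empty set $Z=-Z$ of shifts, call two voters {\bf neighbors} if their difference lies in $Z$. The algorithm gains whenever a voter ends up on the same side, $T$ or $B$, as many of his neighbors. The next lemma describes what happens when no such gain can be forced.

\begin{lemma}\label{lem:odd}
Let $n\geq3$ be odd, $k\geq12\log_2n$ and $m=|Z|$. Let $T\neq\emptyset$ and $B$ be disjoint subsets of $\Z_n$. Suppose that each voter outside $B$ has fewer than $m/k$ neighbors in $T$, and each voter outside $T$ has fewer than $m/k$ neighbors in $B$. Let $V$ be the larger of $T$ and $B$ (take $T$ in a tie), and let $\Lambda$ be the complement of the other. Then at least $m|V|/3$ pairs $(y,z)\in V\times Z$ satisfy $y+z\in\Lambda$.
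\end{lemma}

\noindent{\bf Proof.} Work in $\Z_n\times\Z_2$, and call two points adjacent if their difference lies in $\tilde Z=Z\times\{1\}$. Let $P=(T\times\{0\})\cup(B\times\{1\})$. By hypothesis, each point outside $P$ is adjacent to fewer than $m/k$ points of $P$. Every translate of $P$ has the same property. For a non-empty set $Y$ of points, put
\[
d(Y)=\frac{|\{(y,z)\in Y\times\tilde Z:\ y+z\in Y\}|}{m|Y|}.
\]
Let $\nu$ be the number of neighboring pairs in $T\times B$, so that $d(P)=2\nu/(m|P|)$. It suffices to prove $d(P)\le2/3$, for then $\nu\le m|P|/3\le2m|V|/3$.

Suppose that $d(P)>2/3$. Choose a non-empty $Y\subseteq P$ maximizing $d(Y)-(2/k)\log_2|Y|$. Since $|P|\le n$, we get $d(Y)\geq d(P)-1/6>1/2$. So some $z\in\tilde Z$ satisfies $|Y\cap(Y-z)|>|Y|/2$.

We claim that a translate $P'$ of $P$ containing more than half of $Y$ contains all of $Y$. Otherwise the sets $Y_1=Y\setminus P'$ and $Y_2=Y\cap P'$ satisfy $0<|Y_1|<|Y|/2$. The choice of $Y$ gives $d(Y_1)\le d(Y)-2/k$ and $d(Y_2)\le d(Y)$. There are fewer than $|Y_1|m/k$ adjacent pairs in $Y_1\times Y_2$. Hence
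\[
|Y|\,d(Y)<|Y_1|\big(d(Y)-2/k\big)+|Y_2|\,d(Y)+2|Y_1|/k=|Y|\,d(Y),
\]
which is absurd.

Now if $Y\subseteq P-jz$, then $P-(j+1)z$ contains $Y-z$. It therefore contains more than half of $Y$, and so all of $Y$. By induction, $Y\subseteq P\cap(P-nz)$. As $n$ is odd, $nz=(0,1)$. That intersection is then empty because $T\cap B=\emptyset$, a contradiction. \qed

\subsubsection{Algorithm 2 and its properties}

Set
\[
k=\lceil n^{1/4}\rceil,\qquad u=108k^2,\qquad p=u/n\geq108/k^2 .
\]
We assume that $n$ is large enough that $k\geq12\log_2n$ and $2(110k)^3\le n/2$. A set $E\subseteq\Z_n$ is a {\bf Sidon set} if the differences $x-y$, over ordered pairs of distinct $x,y\in E$, are all different. Rotations of a Sidon set by two different shifts share at most one voter. Every choice left open below is resolved by an ordering fixed in advance, independently of the domain.

\begin{center}
\fbox{\begin{minipage}{0.96\linewidth}\small
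{\bf Algorithm 2}\qquad {\bf Input}: domain $\D$.\qquad {\bf Output}: committee $T$.
\smallskip\hrule\smallskip
{\bf Preparation.} Set $T=\{0\}$, $B=E=\emptyset$ and $Z=\Z_n$.
\begin{itemize}
\item[a.] While $|E|<110k$: search the set of $x\notin E$ for which $E\cup\{x\}$ is a Sidon set, and add the voter returned to $E$. If a search fails, end the preparation.
\item[b.] Make $k$ shift queries, each time with $W$ the set of shifts not yet returned. If an answer is ``none'', delete $W\cup(-W)$ from $Z$ and end the preparation.
\end{itemize}
{\bf Rounds.} While $Z\ne\emptyset$, put $m=|Z|$ and run Steps 1--5. Then output $T$.
\begin{itemize}
\item[1.] Start from $(T^*,B^*)=(T,B)$. As long as possible, take a voter outside $T^*\cup B^*$ who has at least $m/k$ neighbors in one of these two sets, and add him to the other. Scan the added voters in this order, guessing ``$T$'' for those in $T^*$ and ``$B$'' for those in $B^*$. If $(T-T)\cup(B-B)$ now contains at least $m/k$ elements of $Z$, call the round \emph{short} and go to Step 5.

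\item[2.] Define $V$ and $\Lambda$ as in Lemma~\ref{lem:odd}. Let $U$ consist of the $u$ members of $V$ with the most neighbors in $\Lambda$. If $V=B$, make a shift query with $W=\Z_n$. On the answer ``none'', go to Step 5. On the answer $g$, replace $U$ and $\Lambda$ by $U+g$ and $\Lambda+g$.

\item[3.] View $Z\times Z$ as a table with rows $g$ and columns $z$. For $x\in N$ let
\[
H_x=\{(g,z)\in Z\times Z:\ x+g-z\in U,\ \ x+g\in\Lambda,\ \ x-z\in\Lambda\}.
\]
Set $H=\emptyset$. A cell is \emph{free} if it is not in $H$, and its row and its column each contain fewer than $m/k$ cells of $H$. While $|H|\le m^2/(54k)$: search the set of $x$ for which $H_x$ has at least $pm^2/36$ free cells, and add to $H$ the free cells of $H_x$ for the voter $x$ returned. If a search fails, call the round \emph{aborted} and go to Step 5.

\item[4.] A cell $(g,z)\in H$ is \emph{live} if $z\notin T-T$. While $|Z\cap(T-T)|\le m/216$: make a shift query with $W$ the set of rows having at least $m/(216k)$ live cells. If an answer is ``none'', go to Step 5.

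\item[5.] Delete $(T-T)\cup(B-B)$ from $Z$. If a shift query $W$ of this round was answered ``none'', delete $W\cup(-W)$ as well.
\end{itemize}
\end{minipage}}
\end{center}

\begin{prop}\label{prop:alg2}
For all sufficiently large odd $n$ and every domain, Algorithm 2 is well defined and outputs a safe committee after at most $1000\,k\ln n$ queries.
\end{prop}

\noindent{\bf Proof.} The initial pair is a state, since any profile or its complement contains voter 0. The sets $T$ and $B$ only grow, so $\Theta(T)$ only shrinks. By parts (i) and (iii) of Lemma~\ref{lem:state}, every deletion preserves $Z=-Z\supseteq\Theta(T)$. The output is therefore safe. We now check each step and count the queries.

\paragraph{Claim 1.} {\em The preparation uses at most $111k$ queries, and ends with $|T|\geq u$ or $|Z|<k$.}

\medskip
\noindent{\bf Proof:} A voter $x$ can be added to a Sidon set $E$ unless $x\in E+E-E$ or $2x\in E+E$. Doubling is a bijection of $\Z_n$, so this rules out at most $2(110k)^3\le n/2$ voters. A failed search therefore leaves $|T|\geq n/2\geq u$. An answer ``none'' leaves in $Z$ only shifts that were already returned, so $|Z|<k$. In the remaining case $T$ contains the rotations of $E\subseteq B$ by $k$ different shifts, and $|T|\geq110k^2-\binom k2\geq u$. This proves Claim 1.

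\paragraph{Claim 2.} {\em If a round is not short, then $|T|<3n/k$ at the end of Step 1, and Step 2 is well defined. If the round reaches Step 3, then $U\subseteq T$, each voter in $\Lambda$ has fewer than $m/k$ neighbors in $U$, and
\begin{equation}\label{eq:light}
\sum_{y\in U}\lambda(y)\geq mu/3,
\end{equation}
where $\lambda(y)$ is the number of neighbors of $y$ in $\Lambda$.}

\medskip
\noindent{\bf Proof:} The first voter with a wrong guess in Step 1 would join a set that already holds at least $m/k$ of his neighbors, and the round would be short. So all guesses are right, and the scan ends with $(T,B)=(T^*,B^*)$. By construction, a voter outside $T\cup B$ has fewer than $m/k$ neighbors in each set. Since the round is not short, a voter in $T$ has fewer than $m/k$ neighbors in $T$, and likewise for $B$.

Lemma~\ref{lem:odd} now gives at least $m|V|/3$ neighboring pairs in $V\times\Lambda$, while each voter in $\Lambda$ has fewer than $m/k$ neighbors in $V$. This has two consequences. First, $m|V|/3<nm/k$, so $|T|\le|V|<3n/k$. Second, some voter in $\Lambda$ has a neighbor in $V$, so $m>k$. By Claim 1, it follows that $|V|\geq|T|\geq u$. Thus $U$ exists, and \eqref{eq:light} holds by averaging. If $V=B$, the answer $g$ places $U+g$ inside $T$, and rotating $U$ and $\Lambda$ together preserves the neighbor counts. This proves Claim 2.

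\paragraph{Claim 3.} {\em Step 3 uses at most $k$ queries. If the round is aborted, then $|T|\geq3n/k$. Otherwise $|H|>m^2/(54k)$, and each row and column contains fewer than $2m/k$ cells of $H$.}

\medskip
\noindent{\bf Proof:} If row $g$ contains cells of $H_x$, then $x+g\in\Lambda$, and these cells correspond to distinct neighbors of $x+g$ in $U$. So there are fewer than $m/k$ of them. The same holds for column $z$, using the voter $x-z\in\Lambda$. In particular $|H_x|\le m^2/k$. A row or column receives new cells only while it has fewer than $m/k$ cells of $H$, so it never reaches $2m/k$.

Let $x$ be a uniformly random voter. A given cell lies in $H_x$ with probability at most $u/n=p$. Substituting $y=x+g-z$, the three conditions defining $H_x$ become $y\in U$, $y+z\in\Lambda$ and $y-g\in\Lambda$. Since $Z=-Z$, inequality \eqref{eq:light} and Cauchy--Schwarz give
\[
\E|H_x|=\frac1n\sum_{y\in U}\lambda(y)^2\ \geq\ \frac{pm^2}9 .
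\]
While $|H|\le m^2/(54k)$, at most $m/54$ rows and at most $m/54$ columns contain $m/k$ or more cells of $H$. So at most $3m^2/54=m^2/18$ cells are not free. The expected number of free cells in $H_x$ is thus at least $pm^2/9-pm^2/18=pm^2/18$. If $F$ is the set being searched, then
\[
\frac{pm^2}{18}\le\frac{pm^2}{36}+\frac{|F|}n\cdot\frac{m^2}k,\qquad\text{so}\qquad|F|\geq\frac{uk}{36}=3k^3\geq\frac{3n}k .
\]
A failed search leaves $F\subseteq T$, and hence $|T|\geq3n/k$. A successful one adds at least $pm^2/36\geq3m^2/k^2$ cells to $H$. There are therefore at most $k/162+1\le k$ searches. This proves Claim 3.

\paragraph{Claim 4.} {\em Step 4 uses at most $k+1$ queries, after which Step 5 deletes at least $m/432$ suspects.}

\medskip
\noindent{\bf Proof:} While $|Z\cap(T-T)|\le m/216$, at most $(m/216)(2m/k)=m^2/(108k)$ cells of $H$ are not live. So at least $m^2/(108k)$ are live. The rows outside $W$ hold at most $m^2/(216k)$ of these, and each row holds fewer than $2m/k$. Hence $|W|\geq m/432$, which settles the case of an answer ``none''.

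Suppose that the answer is $g\in W$, and let $(g,z)$ be a live cell. It belongs to $H_x$ for some dissenter $x\in B$. After the query, both $x+g$ and $x+g-z\in U$ lie in $T$, so $z\in T-T$. Each such answer therefore increases $|Z\cap(T-T)|$ by at least $m/(216k)$. After at most $k+1$ of them, this quantity exceeds $m/216$. This proves Claim 4.

\medskip
A short round uses one query and multiplies $|Z|$ by at most $1-1/k$, so there are at most $k\ln n+1$ short rounds. Any other round uses at most $2k+3$ queries. By Claims 2 and 3, all rounds after an aborted one are short, so at most one round is aborted. A round that is neither short nor aborted multiplies $|Z|$ by at most $431/432$; this includes a round that leaves Step 2 on the answer ``none'', which empties $Z$. There are at most $432\ln n+1$ such rounds. The total number of queries is at most
\[
111k+(k\ln n+1)+(432\ln n+2)(2k+3),
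\]
which is below $1000\,k\ln n$ for large $n$. \qed

\begin{theorem}\label{th:upper}
There is an absolute constant $c$ such that, for every odd $n\geq3$, some sequence as in Definition~\ref{def:seq}, of length at most $\exp\big(c\,n^{1/4}(\ln n)^2\big)$, defines a rule on $\Z_n$ that is invariant under all rotations. This rule is neutral, strategy-proof and equitable.
\end{theorem}

\noindent{\bf Proof.} Let $n$ be large, and let $\mathcal F$ be the set of outputs of Algorithm 2 over all domains. By Proposition~\ref{prop:alg2}, $\mathcal F$ is universal. Each query, and the final output, is determined by the preceding answers, and a query has at most $n+1$ possible answers. Hence $|\mathcal F|\le(n+1)^{1000k\ln n}$. Proposition~\ref{prop:alg1} gives the required sequence. For the finitely many remaining $n$, use majority rule and increase $c$. \qed

\medskip
Theorems~\ref{th:lower} and~\ref{th:upper} together give the fourth-root law.

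\begin{coro}
As $n\to\infty$ through odd values, the minimum of $L(f)$ over neutral, strategy-proof and equitable rules is $\exp\big(n^{1/4+o(1)}\big)$.
\end{coro}

\section{Indifferences}

Suppose now that voters may be indifferent and that a tie is a possible outcome. Athanasoglou and Bonkoungou~\cite[Section~4]{ab} extend a sequence to this setting by means of a default rule $h$. The extended rule elects $x\in\{a,b\}$ if some committee consists of strict supporters of $x$ and each earlier committee contains at least one. If neither candidate qualifies, $h$ decides. The extended rule is neutral and strategy-proof whenever $h$ is~\cite[Proposition~3]{ab}. One such default is majority rule, which compares the numbers of strict supporters and declares a tie if they are equal. Symmetries and equity are defined as before, now over all profiles.

\begin{prop}
If the extension of a sequence of length $K$ is equitable, for any default, then $K\geq\frac1{100}\exp(n^{1/4}/20)$. For odd $n\geq3$, the sequence of Theorem~\ref{th:upper} with majority rule as default is neutral, strategy-proof and equitable.
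\end{prop}

\noindent{\bf Proof.} Let $f$ be the rule that the sequence defines on strict profiles. The extension agrees with $f$ on those profiles, so each of its symmetries is a symmetry of $f$. The first statement follows from Theorem~\ref{th:lower}.

For the second, we observe that $x$ qualifies if and only if its set $N^x$ of strict supporters is a winning coalition of $f$. One direction is Lemma~\ref{lem:win}. Conversely, if $N^x$ is winning, then at the strict profile $N^x$ the first unanimous committee lies in $N^x$, and all earlier committees are split. Thus rotations preserve qualification. They also preserve the outcome of majority rule. \qed

\section{Conclusion}

We have determined, up to logarithmic factors in the exponent, the number of committees needed to give every voter in an odd electorate the same role. Anonymity requires a sequence of length exponential in $n$. Equity lowers the exponent to $n^{1/4+o(1)}$, whereas a list of minimal winning coalitions cannot bring it below order $\sqrt n$. Sequential descriptions thus remain much shorter than coalition lists when equity is imposed, but they cannot have polynomial length.

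Three questions remain. The first is the factor $(\log n)^2$ between the exponents in our two theorems. The second is whether the upper bound holds for those even $n$ that admit an equitable rule. The third is whether it holds when the last voter may sit on no other committee.

\end{document}
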